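# Confidence Limits for Robust Deep Learning with Surrogate Losses and Robust Risk Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization is commonly made robust by changing the loss or by replacing its empirical mean with a robust estimate of the risk. We determine what these remedies can achieve at a given confidence level when both covariates and noise are heavy-tailed. For norm-constrained networks and power target losses, we find, up to constants, the best guarantee of a convex surrogate and of an arbitrary surrogate. We then show that, at high confidence, minimizing any function of the individual losses is no better than ordinary training with a bounded surrogate. This covers Catoni-type, median-of-means and trimmed risk estimates. When the noise is heavier than the covariates, all of them can be polynomially worse than the minimax rate. For squared error they need more than three noise moments to be sub-Gaussian, and without noise moments their confidence is at best polynomial. In one-dimensional linear regression, no finite number of moments lets a symmetric continuous criterion reach the optimal fast rate.

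## 1 Introduction

A robust loss limits the effect of an extreme response. It offers less protection against an extreme covariate, which can move a residual a long way as the predictor changes. Such observations are rare, so their effect appears in the confidence level of a guarantee.

Anonymous (2027) proves oracle inequalities for networks trained with Lipschitz losses or Lipschitz surrogates. The Lipschitz bounds are noise-agnostic, because the noise cancels when two empirical risks are subtracted. With heavy-tailed covariates, however, the bounds at confidence $1-t$ are polynomial in $1/t$. That paper observes that robust mean estimators would estimate the risk level with logarithmic dependence on $1/t$. But these estimators are nonlinear, and the cancellation is no longer automatic.

*Is there a surrogate, or an estimator of the risk level, whose minimizer has logarithmic confidence and remains insensitive to the noise?* The answer is no, and we quantify the tradeoff. Our contributions are the following.

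1. *The best surrogate.* We determine the optimal guarantee of surrogate training at every sample size and confidence level. Tangent-line truncation is optimal among convex surrogates, and its confidence is polynomial. A bounded surrogate is minimax optimal when the noise has as many moments as the covariates.
2. *A barrier for all risk estimates.* At polynomially small $t$, no function of the individual losses improves on a bounded surrogate. We assume no continuity, monotonicity or symmetry.
3. *Continuous classes.* For symmetric lower semicontinuous criteria and very small $t$, the barrier persists on the full norm ball and in linear regression; see Section 5.

**Literature comparison.** The closest work is Anonymous (2027), preceded by Lederer (2020). For squared error and four moments, Theorem 4 of the former gives $n^{-1/3}t^{-2/3}$. We show that the exact order is $n^{-1/2}t^{-1/6}$ for the best convex surrogate and $\sqrt{\log(1/t)/n}$ for the best surrogate. Fan et al. (2024) prove upper and lower bounds for Huber-trained networks with bounded covariates, where the present obstruction is absent.

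Minimizers of robust risk estimates are studied by Brownlees et al. (2015), Zhang & Zhou (2018), Lecué et al. (2020), Mathieu & Minsker (2021) and Xu et al. (2023). These works give upper bounds for particular estimates under moment assumptions on the loss. Another line estimates risk *differences* (Audibert & Catoni, 2011; Lugosi & Mendelson, 2020; Lecué & Lerasle, 2020). It is well understood that differences permit sharper analyses. We are not aware of an earlier lower bound covering every estimator of the risk level.

The sensitivity of convex losses to leverage points is classical (Hampel et al., 2011). The nearest antecedent of our barrier is the theory of residual-admissible estimators, whose asymptotic bias under $\epsilon$-contamination is of order $\sqrt\epsilon$ (Yohai & Zamar, 1993; 1997; He & Simpson, 1993). Our data are i.i.d. and uncontaminated, and our criteria are arbitrary. The proof borrows the money-pump idea from choice theory: a numerical score cannot improve at every step of a cycle.

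## 2 Setup

**Neural networks.** We consider networks
$$f(x)=\Theta^\ell\sigma_\ell\big(\Theta^{\ell-1}\cdots\sigma_1(\Theta^0x)\big),\qquad \max_j\|\Theta^j\|_F\le1,$$
with coordinatewise, positively homogeneous, 1-Lipschitz activations. Thus $|f(x)|\le\|x\|$. The class $\mathcal F$ is given by any nonempty compact set of such parameters. Other norm bounds are absorbed by rescaling $x$. The lower bounds concern ReLU activations with any depth and widths, including linear predictors ($\ell=0$).

**Data and target loss.** The pairs $z_i=(y_i,x_i)$, $i\le n$, are i.i.d. with law $P$. The target loss is $h(u)=|u|^r$ with $r\ge1$. For $0<q\le p<\infty$, let $\mathcal P$ be the set of laws with
$$E\|x\|^p\le1,\qquad E|y|^q\le1 .$$
Since $q\le p$, the second condition is equivalent, up to constants, to a moment bound on the noise $y-f^*(x)$ for any $f^*\in\mathcal F$. Define
$$\mu:=1-\frac1p-\frac{r-1}{q},\qquad \gamma:=\frac{q}{q\mu+r},\qquad \nu:=\gamma\mu .$$
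We assume $\mu>0$, which implies $p>r$. Note that $1/\gamma=1-1/p+1/q$, so $\nu\le\mu$, with equality exactly when $q=p$.

For $r=1$ we also allow $q=0$, meaning no assumption on $y$. In this *noise-agnostic* case, $\mu=1-1/p$ and $\gamma=\nu=0$. In all cases the excess risk
$$\mathcal E(f):=\sup_{f^*\in\mathcal F}E\big[h(y-f(x))-h(y-f^*(x))\big]$$
is finite.

**Procedures.**

**Definition 1 (Scores).** *A score is a measurable function $\Phi:[0,\infty)^n\to\mathbb R$. It selects*
$$\hat f\in\arg\min_{f\in\mathcal F}\Phi\big(|y_1-f(x_1)|,\dots,|y_n-f(x_n)|\big).$$
*Surrogate training is the case $\Phi(u)=\sum_i\tilde h(u_i)$ for an even function $\tilde h$. A score is regular if it is symmetric and lower semicontinuous.*

Every estimator of the risk computed from the losses $h(y_i-f(x_i))$ is a score. So are the criteria of least median and least trimmed squares (Rousseeuw, 1984).

**Definition 2 (Best guarantee).** *A procedure guarantees $\epsilon$ on $\mathcal F$ if, for every $P\in\mathcal P$, with probability at least $1-t$ it returns $\hat f\in\mathcal F$ with $\mathcal E(\hat f)\le\epsilon$. For a score, this must hold for every minimizer. Taking the infimum of such $\epsilon$ over a family of procedures, and then the supremum over $\mathcal F$, defines*
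$$\mathfrak E_{\rm all},\qquad\mathfrak E_{\rm score},\qquad\mathfrak E_{\rm sur},\qquad\mathfrak E_{\rm cvx}$$
*for all estimators, all scores, all surrogates and all convex surrogates, respectively.*

Procedures may depend on $n,t,p,q,r$ and $\mathcal F$. The convention on ties is needed, since otherwise a constant score could imitate any estimator.

**Rates.** Throughout, $e^{-n}\le t\le1/20$ and
$$L:=\log(1/t),\qquad\lambda:=L/n,\qquad\Lambda:=\log(e/\lambda).$$
The minimax, Huber and bounded-loss rates are
$$\mathsf M:=\sqrt\lambda+\lambda^\mu,\qquad \mathsf H:=n^{-\mu}\,t^{-\mu/(p-1)},\qquad \mathsf B:=\Big(\frac1n+\frac\lambda\Lambda\Big)^{\nu}.$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,q,r,\ell$. They do not depend on the input dimension or the widths.

## 3 Main Results

### 3.1 Robust deep learning with the best surrogate

We start with ordinary empirical risk minimization.

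**Theorem 1 (Best surrogate guarantees).** *It holds that*
$$\mathfrak E_{\rm all}\asymp\mathsf M,\qquad \mathfrak E_{\rm cvx}\asymp\mathsf M+\min\{\mathsf H,1\},\qquad \mathfrak E_{\rm sur}\asymp\mathsf M+\min\{\mathsf H,\mathsf B\}.$$

The first relation is a benchmark and follows from standard arguments. The second shows that no convex surrogate has logarithmic confidence, however it is tuned.

When $q=p$, as in Theorem 4 of Anonymous (2027), we have $\mathsf B\lesssim\mathsf M$. Changing the loss is then enough to attain the minimax rate. When $q<p$, logarithmic confidence lowers the exponent from $\mu$ to $\nu$.

### 3.2 Arbitrary estimators of the risk

A more elaborate estimate of the risk does not recover the exponent $\mu$.

**Theorem 2 (Barrier for all scores).** *It holds that*
$$\mathfrak E_{\rm score}\gtrsim\mathsf M+\min\big\{n^{-\mu}t^{-\mu/(p+1)},\,\mathsf B\big\}.$$
*In particular, for $t\le n^{-(p+1)}$,*
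$$\mathfrak E_{\rm score}\asymp\mathfrak E_{\rm sur}\asymp\mathsf M+\mathsf B .$$

This barrier differs from the one for mean estimation. For $r<q\le2r$, the risk level can be estimated only to accuracy $\lambda^{1-r/q}$ (Devroye et al., 2016). For $q<p$ we have $1-r/q<\nu<\mu$. The best score therefore keeps some of the cancellation of the noise, but not all of it.

**Corollary 1 (Noise-agnostic guarantees).** *Let $r=1$, $q=0$ and $p\in(1,2]$. Then*
$$\mathfrak E_{\rm all}\asymp\lambda^{(p-1)/p},\qquad\mathfrak E_{\rm sur}\asymp\min\{1,\;n^{-(p-1)/p}t^{-1/p}\},$$
*and training with the target loss attains the second rate. Moreover, $\mathfrak E_{\rm score}\asymp1$ for $t\le n^{-(p+1)}$.*

Call a family *sub-Gaussian* if its best guarantee is $O(\sqrt\lambda)$ uniformly in $n$ and $t$.

**Corollary 2 (Moment thresholds).** *Let $q>0$. Arbitrary estimators are sub-Gaussian if and only if*
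$$\frac2p+\frac{2r-2}{q}\le1 .$$
*Scores, and likewise surrogates, are sub-Gaussian if and only if*
$$\frac1p+\frac{2r-1}{q}\le1 .$$
*Convex surrogates are never sub-Gaussian.*

These conditions are $\mu\ge1/2$ and $\nu\ge1/2$. Their necessity follows by taking $t=e^{-\sqrt n}$ in the theorems.

### 3.3 Procedures that attain the bounds

**Definition 3 ($\tau$-surrogate).** *Let $q>0$. An even Lipschitz function $\tilde h$ is a $\tau$-surrogate with constant $C_0$ if, for almost every $u$,*
$$|\tilde h'(u)|\le C_0\min\{|u|,\tau\}^{r-1},\qquad|\tilde h'(u)-h'(u)|\le C_0|u|^{r-1}(|u|/\tau)^{q\mu}.$$
*It is bounded if also $\sup\tilde h-\inf\tilde h\le C_0\tau^r$.*

The generalized Huber loss, which continues $h$ linearly beyond $\pm\tau$, is a convex $\tau$-surrogate. The flat truncation $\min\{|u|,\tau\}^r$ is a bounded one. Both have $C_0=r$.

**Proposition 1 (Upper bounds).** *The following hold on every $\mathcal F$, with constants that may also depend on $C_0$.*

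*(a) Discarding the observations with $(|y_i|+\|x_i\|)^{r-1}\|x_i\|>\lambda^{\mu-1}$ and training with $h$ guarantees $C\mathsf M$.*

*(b) A $\tau$-surrogate with $\tau=\mathsf H^{-1/(q\mu)}$ guarantees $C(\mathsf M+\mathsf H)$. For $q=0$, so does $h$ itself.*

*(c) A bounded $\tau$-surrogate with $\tau=\max\{\lambda^\mu,\mathsf B\}^{-1/(q\mu)}$ guarantees $C(\mathsf M+\mathsf B)$.*

Procedure (a) is a form of classical leverage weighting. It escapes Theorem 2 because it looks at the observations themselves.

## 4 Barron Losses and Squared-Error Evaluation

For $r=2$, the two thresholds of Corollary 2 are
$$\frac1p+\frac1q\le\frac12\qquad\text{and}\qquad\frac1p+\frac3q\le1 .$$
Thus scores need more than three noise moments for every finite $p$, while other estimators need little more than two when $p$ is large. For $p=6$ and $q=3$, the minimax rate is $\lambda^{1/2}$, and the best score has rate $(\lambda/\Lambda)^{3/7}$ once $t\le n^{-7}$.

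The family of Barron (2019) contains optimal scores. Up to normalization, its members with $\alpha<0$ are
$$\tilde h_{\alpha,\tau}(u)=\frac{2\tau^2(2-\alpha)}{\alpha}\Big[\Big(1+\frac{u^2}{(2-\alpha)\tau^2}\Big)^{\alpha/2}-1\Big].$$

**Corollary 3 (Barron losses).** *Let $r=2$ and $\alpha<0$. At a suitable scale $\tau$, training with $\tilde h_{\alpha,\tau}$ guarantees $C_\alpha(\mathsf M+\mathsf B)$. It is therefore optimal among all scores, up to constants, for $t\le n^{-(p+1)}$.*

The members with $1\le\alpha\le2$ and their tangent-line truncations are convex. By Theorem 1, their worst-case guarantee is of constant order once $t\le n^{-(p-1)}$.

## 5 Optimality and limits

The lower bounds in Section 3 already hold for a choice between two networks. Let $e_1$ be the first coordinate vector and
$$\mathcal F_0:=\{f_0,f_1\},\qquad f_0=0,\qquad f_1(ue_1)=u\quad(u\ge0).$$
A single path of unit weights realizes $f_1$.

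To see the mechanism, consider three groups of observations whose absolute residuals follow the cycle
$$(3,3,3)\to(5,2,2)\to(4,4,1)\to(3,3,3).$$
Read each arrow as a separate data set, with the residuals of $f_0$ on the left and those of $f_1$ on the right. In each one, most residuals decrease slightly and one group jumps upward. If the jumps come from an unlikely cluster of leverage points, then $f_1$ is the better network. A reliable score must therefore decrease along every arrow, which is impossible.

**Proposition 2 (Cycle bound).** *Let $j\ge1$ and $K\ge2$ be integers with $\pi:=Kj/n\le(j/n)^\gamma$. For every score there is $P\in\mathcal P$ such that, on $\mathcal F_0$, we have $\mathcal E(f_0)\ge c\pi^\mu$ and $f_0$ minimizes the score with probability at least*
$$\frac{(3^{-r}K^{1-p})^j}{2e^3K^2j^{3/2}}.$$

For regular scores, the same obstruction occurs when the parameters range over the whole ball.

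**Theorem 3 (Full norm ball).** *Let $q<p$, and let $\mathcal F$ contain all ReLU networks of a given architecture that satisfy the norm constraint. There is $c_0>0$ such that, for $n^{-1/3}\le\lambda\le c_0$, no regular score guarantees less than $c\mathsf B$.*

One might expect convexity of the class and curvature of the risk to remove the gap. In fact, the gap then occurs for every finite number of moments.

**Theorem 4 (Linear regression).** *Let $r=2$, $p=q\ge4$, $x\in\mathbb R$ and $\mathcal F=\{x\mapsto\theta x:|\theta|\le1\}$. Restrict $\mathcal P$ to laws with $Ex^2\ge1/8$ and $|\theta^*|\le1$, where $\theta^*:=E[xy]/Ex^2$. There is $c_0>0$ such that, for $n^{-1/3}\le\lambda\le c_0$, the best guarantee of a regular score is of order*
$$(\lambda/\Lambda)^{1-\frac1{p-1}} .$$
*Flat truncation attains this order, whereas another estimator guarantees $C\lambda$.*

## 6 Conclusion

At high confidence, a bounded surrogate is as good as any estimator of the risk level, and both can fall short of the minimax rate. Closing the gap requires information beyond the losses of a single candidate, such as the covariates or the losses of a competitor.

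One part of the picture remains open. For nonadditive scores with $q<p$ and $t>n^{-(p+1)}$, the lower bound contains $t^{-\mu/(p+1)}$ where the upper bound contains $t^{-\mu/(p-1)}$. Our lower bounds also let the noise depend on the covariates, as the oracle setting permits, and we do not address optimization error.

## A Proofs

### A.1 Proofs of Proposition 1 and Corollary 3

Write $P_n$ for the empirical measure, and set
$$X:=\|x\|,\qquad Y:=|y|+X,\qquad Z:=Y^{r-1}X,\qquad m:=\frac1{1-\mu},\qquad\rho:=\lambda^{-1/p}.$$
For $q>0$ we have $EY^q\le C$. Since $1/m=(r-1)/q+1/p$, Hölder's inequality gives $EZ^m\le C$. For $q=0$ this bound holds because $Z=X$ and $m=p$.

Let $g_f(z):=h(y-f(x))-h(y)$. Then $|g_f|\le rZ$, so
$$\mathcal E(f)\le C\quad\text{for all }f\in\mathcal F.\tag{1}$$
If $\hat f$ minimizes $P_n\tilde g_f$ for some integrable functions $\tilde g_f$, then
$$\mathcal E(\hat f)\le2\sup_f|P(g_f-\tilde g_f)|+2\sup_f|(P_n-P)\tilde g_f|.\tag{2}$$

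We need two intermediate results.

**Lemma 1 (Moderate observations).** *Let $\varphi_z:[-X,X]\to\mathbb R$ be $a(z)$-Lipschitz and jointly measurable, with $\varphi_z(0)=0$. Suppose that $W:=a(z)X\le C\min\{Z,\lambda^{\mu-1}\}$. Then, with probability at least $1-t/2$,*
$$\sup_{f\in\mathcal F}|(P_n-P)\varphi_z(f(x))|\lesssim\mathsf M .$$

*Proof.* Extend $\varphi_z$ by constants outside $[-X,X]$. When $a(z)>0$, the map $u\mapsto\varphi_z(u/a(z))$ is a contraction, and $a(z)f(x)=f(a(z)x)$ by homogeneity. Symmetrization, contraction and Theorem 5 bound the expected supremum by $C\sqrt{EW^2/n}$.

Since $|\varphi_z(f(x))|\le W$, Theorem 6 bounds the supremum by $C(\sqrt{\lambda EW^2}+\lambda^\mu)$ with probability at least $1-t/2$. If $m\ge2$, then $EW^2\le C$. If $m<2$, then
$$\lambda EW^2\lesssim\lambda\cdot\lambda^{-(2-m)/m}EZ^m\lesssim\lambda^{2\mu}.\qquad\square$$

**Lemma 2 (Leverage points).** *Let $S_j$ be the sum of those $X_i$ that exceed $\rho$, with the $j$ largest omitted. With probability at least $1-t/2$,*
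$$\frac{S_0}n\lesssim n^{1/p-1}t^{-1/p},\qquad\frac{S_j}n\lesssim t^{-1/(pj)}\lambda^{1-1/p}\quad\text{for all }j\ge1 .$$
*Moreover, $E[X1\{X>\rho\}]\le\lambda^{1-1/p}$.*

*Proof.* Let $X_{(k)}$ be the $k$-th largest value. A union bound gives $\mathbb P(X_{(k)}>u)\le(en/(ku^p))^k$. Hence, outside an event of probability $\sum_k4^{-k}t\le t/2$,
$$X_{(k)}\le(4en/k)^{1/p}\,t^{-1/(pk)}\quad\text{for all }k .$$
The right-hand side is at most $\rho$ for $k\ge4e^2L$. Therefore
$$S_0\lesssim n^{1/p}\big(t^{-1/p}+Lt^{-1/(2p)}\big)\lesssim(n/t)^{1/p}$$
and
$$S_j\lesssim t^{-1/(pj)}\sum_{k\le4e^2L}(n/k)^{1/p}\lesssim t^{-1/(pj)}\,n\lambda^{1-1/p}.$$
The last claim follows from $E[X1\{X>\rho\}]\le\rho^{1-p}$. □

*Proof of Proposition 1.* For (a), take $\tilde g_f=g_f1\{Z\le\lambda^{\mu-1}\}$. The first term of (2) is at most
$$2rE[Z1\{Z>\lambda^{-1/m}\}]\lesssim\lambda^{1-1/m}=\lambda^\mu.$$
Lemma 1 bounds the second term.

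For (b) and (c), let $\tilde g_f(z)=\tilde h(y-f(x))-\tilde h(y)$ and write $\tau=\pi^{-1/q}$. Thus
$$\pi=\frac{t^{-1/(p-1)}}n\ \text{ in (b)},\qquad\pi=\max\Big\{\lambda,\Big(\frac1n+\frac\lambda\Lambda\Big)^\gamma\Big\}\ \text{ in (c)}.$$
In both cases $\pi\ge c\lambda$, and we must prove the bound $C(\mathsf M+\pi^\mu)$. We will use
$$\tau^{r-1}\pi^{1-1/p}=\tau^r\pi^{1/\gamma}=\pi^\mu.\tag{3}$$

*Approximation.* Definition 3 and Hölder's inequality give
$$|P(g_f-\tilde g_f)|\le C_0E\big[Z(Y/\tau)^{q\mu}\big]\le C_0(EZ^m)^{1/m}(EY^q)^\mu\tau^{-q\mu}\lesssim\pi^\mu.\tag{4}$$

*Moderate covariates.* Lemma 1 applies to $\tilde g_f1\{X\le\rho\}$ with $a(z)=C_0\min\{Y,\tau\}^{r-1}1\{X\le\rho\}$, because $\tau^{r-1}\rho\lesssim\lambda^{\mu-1}$. This part contributes $C\mathsf M$.

*Large covariates.* We have $|\tilde g_f|\le C_0\tau^{r-1}X$. By Lemma 2 and (3), $P[|\tilde g_f|1\{X>\rho\}]\lesssim\pi^\mu$. In case (b), the corresponding empirical mean is at most
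$$C_0\tau^{r-1}S_0/n\lesssim\tau^{r-1}\pi^{1-1/p}=\pi^\mu.$$
This proves (b). For $q=0$ the same argument applies, with no approximation term and with $\tau^{r-1}$ replaced by 1.

In case (c) we also have $|\tilde g_f|\le C_0\tau^r$. For any $j\ge1$, the empirical mean is therefore at most a constant times
$$\frac jn\tau^r+\tau^{r-1}t^{-1/(pj)}\lambda^{1-1/p}.$$
By (3), it suffices to find $j$ with
$$j/n\lesssim\pi^{1/\gamma},\qquad t^{-1/j}\lesssim(\pi/\lambda)^{p-1}.$$
If $q=p$, take $j=\lceil L\rceil$. If $q<p$, take $j=\lceil C_1L/\Lambda\rceil$ with $C_1=2/((p-1)(1-\gamma))$. The first requirement is immediate. The second holds because $t^{-1/j}\le(e/\lambda)^{1/C_1}$ and
$$\pi/\lambda\ge\lambda^{\gamma-1}\Lambda^{-\gamma}\gtrsim\lambda^{-(1-\gamma)/2}.\qquad\square$$

*Proof of Corollary 3.* The loss has range $2\tau^2(2-\alpha)/|\alpha|$ and derivative
$$\tilde h'(u)=2u\big(1+u^2/((2-\alpha)\tau^2)\big)^{\alpha/2-1}.$$
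Hence $|\tilde h'(u)|\le C_\alpha\min\{|u|,\tau\}$ and $|\tilde h'(u)-2u|\le2|u|\min\{1,u^2/\tau^2\}$. If $q\mu\le2$, it is a bounded $\tau$-surrogate, and Proposition 1(c) applies.

If $q\mu>2$, apply this result with the smaller moment order $q'=3p/(p-1)$. Its exponents satisfy $q'\mu'=2$ and $\mu'\ge\nu'=1/2$, so the guarantee is $C_\alpha\sqrt\lambda$. □

### A.2 Proof of Proposition 2

For $u,v\ge0$, an observation of *type $(u\to v)$* has $x=|u-v|e_1$, with $y=u$ if $v\le u$ and $y=-u$ otherwise. Its absolute residual is $u$ under $f_0$ and $v$ under $f_1$.

Given $\pi\in(0,1]$, we use the scales
$$R:=\pi^{-1/p}/18,\qquad T:=\pi^{-1/q}/18,\qquad\text{so that}\quad R\le T,\quad\pi T^{r-1}R\asymp\pi^\mu.\tag{5}$$
If $\pi=Kj/n$, then
$$\frac{T}{KR}=\frac jn\,\pi^{-1/\gamma}.\tag{6}$$
For $q=0$ we set $T:=KR$ instead, or $T:=R$ when no $K$ is specified, and we omit all checks of the response moment.

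**Lemma 3 (Prescribed counts).** *Let $n_0+\dots+n_s=n$ with $n_1=j\ge1$, and let $\omega\in(0,1]$. Draw $n$ independent labels, where label 1 has probability $\omega j/n$, each label $i\ge2$ has probability $n_i/n$, and label 0 has the remaining probability. The counts equal $(n_0,\dots,n_s)$ with probability at least*
$$\frac{\omega^j}2\prod_{i\ge1,\;n_i>0}\frac1{e\sqrt{n_i}} .$$

*Proof.* Label 0 has probability at least $n_0/n$. The probability in question is thus at least $\omega^jn!\prod_i(n_i/n)^{n_i}/n_i!$. Now use $2\sqrt k(k/e)^k\le k!\le e\sqrt k(k/e)^k$ for $k\ge1$. □

*Proof of Proposition 2.* The assumption gives $\pi\le1$ and, by (6), $KR\le T$.

*The cycle.* Choose disjoint sets $G_1,\dots,G_K\subset\{1,\dots,n\}$ of size $j$ uniformly at random. For $0\le k\le K$, define
$$U^{(k)}_i:=\begin{cases}T+(2K-k)R,&i\in G_1\cup\dots\cup G_k,\\ T+(K-k)R,&i\in G_{k+1}\cup\dots\cup G_K,\\0,&\text{otherwise.}\end{cases}$$
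All nonzero entries lie in $[T,3T]$, and $U^{(K)}=U^{(0)}$. The score cannot decrease strictly at every step. Hence there is a deterministic $k\in\{1,\dots,K\}$ with
$$\mathbb P\big(\Phi(U^{(k-1)})\le\Phi(U^{(k)})\big)\ge1/K.\tag{7}$$

*The law.* The coordinates $(U_i^{(k-1)}\to U_i^{(k)})$ have four types. Put $\omega:=3^{-r}K^{1-p}$ and define $P$ by the last column below.

| Indices | Change of residual | Count | Probability under $P$ |
|---|---|---|---|
| $G_k$ | $+(K-1)R$ | $j$ | $\omega j/n$ |
| $G_1,\dots,G_{k-1}$ | $-R$ | $(k-1)j$ | $(k-1)j/n$ |
| $G_{k+1},\dots,G_K$ | $-R$ | $(K-k)j$ | $(K-k)j/n$ |
| all others | $0$ | $n-Kj$ | remainder |

This law belongs to $\mathcal P$, since
$$E\|x\|^p\le\pi R^p+\frac{\omega\pi}K(KR)^p\le2\pi R^p\le1,\qquad E|y|^q\le\pi(3T)^q\le1 .$$
By the mean value theorem, the risk of $f_0$ exceeds that of $f_1$ by at least
$$\frac{(K-1)j}{n}\,rT^{r-1}R\,\big(1-3^{r-1}\omega\big)\gtrsim\pi^\mu .$$

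*The error probability.* By Lemma 3, the sample has the counts in the table with probability at least $\omega^j/(2e^3Kj^{3/2})$. Given these counts, the types are arranged uniformly at random. The absolute residual vectors of $f_0$ and $f_1$ then have the joint law of $(U^{(k-1)},U^{(k)})$. Multiplying by (7) finishes the proof. □

### A.3 Proofs of Theorems 1 and 2

All upper bounds follow from Proposition 1 and (1). For the lower bounds we work on $\mathcal F_0$.

*Arbitrary estimators.* We use two standard testing arguments. First let $\pi=\lambda/4$. Consider the two laws that give mass $\pi$ to $(T+R\to T)$ and to $(T\to T+R)$, respectively, and the remaining mass to $(0\to0)$. Both belong to $\mathcal P$. They favor different networks, each by a margin of at least $c\pi^\mu$. Under either law, the whole sample is zero with probability at least $e^{-2n\pi}=\sqrt t$. Every estimator therefore errs under one of them with probability at least $\sqrt t/2>t$.

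Next, give mass $(1\pm\eta)/2$ to $(1\to0)$ and the rest to $(0\to1)$, where $\eta^2=\lambda/8$. The margin is $\eta$, and the Kullback–Leibler divergence between the two laws is at most $4\eta^2$. By Theorem 7, one error probability is at least $\sqrt t/4>t$. Together, these arguments give the lower bound $c\mathsf M$ for every family of procedures.

*Scores.* Since $K\le n/j$, the probability in Proposition 2 is at least
$$\exp\big(-C_2\,j\log(en/j)\big)\tag{8}$$
for a constant $C_2$. Set
$$j_0:=\lfloor c_2L/\Lambda\rfloor.\tag{9}$$
The function $s\log(e/s)$ increases on $(0,1]$. Therefore, whenever $j_0\ge1$,
$$j_0\log(en/j_0)\le c_2\big(2+\log(1/c_2)\big)L.$$
We fix $c_2\in(0,1)$ so small that (8) exceeds $t$ at $j=j_0$.

Suppose that $j_0\ge1$, so that $\mathsf B\asymp(j_0/n)^\nu$. Take $K=\lfloor(n/j_0)^{1-\gamma}\rfloor$. If $K\ge2$, Proposition 2 gives the lower bound $c(Kj_0/n)^\mu\gtrsim\mathsf B$. If $K<2$, then $\mathsf B\lesssim(j_0/n)^\mu\le\mathsf M$, and nothing more is needed.

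Suppose that $j_0=0$, so that $\mathsf B\asymp n^{-\nu}$. For $j=1$, the probability in Proposition 2 is at least $cK^{-(p+1)}$. Take
$$K=\big\lfloor\min\{n^{1-\gamma},\,c't^{-1/(p+1)}\}\big\rfloor,$$
with $c'$ small enough that this probability exceeds $t$. If $K\ge2$, we obtain
$$c(K/n)^\mu\gtrsim\min\{n^{-\nu},\,n^{-\mu}t^{-\mu/(p+1)}\}.$$
If $K<2$, this minimum is at most $Cn^{-\mu}\lesssim\mathsf M$. This proves Theorem 2.

*Surrogates.* If $j_0\ge1$, the lower bound $c(\mathsf M+\mathsf B)$ was just proved. It remains to prove the bound $c\min\{\mathsf H,n^{-\nu}\}$.

Let $2\le K\le n^{1-\gamma}$ and $\pi=K/n$, so that $KR\le T$. Put
$$u_k:=T+kR,\qquad d_k:=\tilde h(u_k)-\tilde h(u_{k-1}),$$
and choose $k\in\{1,\dots,K\}$ minimizing $d_k$. Then $\tilde h(u_K)-\tilde h(u_0)\ge Kd_k$.

Let $P$ give mass $\pi/2$ to $(u_k\to u_{k-1})$, mass $\omega/n$ to the jump $(u_0\to u_K)$, and the rest to $(0\to0)$. Here $\omega=3^{-r}K^{1-p}$ if $d_k>0$, and $\omega=0$ otherwise. The moment checks of Section A.2 give $P\in\mathcal P$. The risk of $f_0$ exceeds that of $f_1$ by at least
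$$\pi rT^{r-1}R\Big(\frac12-\omega\Big(1+\frac{KR}T\Big)^{r-1}\Big)\gtrsim\pi^\mu.\tag{10}$$

If $d_k\le0$, then $f_0$ is always a minimizer. Otherwise it is a minimizer whenever the sample contains exactly one jump and at most $K$ observations of the first type. Exactly one jump occurs with probability at least $\omega(1-\omega)\ge\omega/2$. Given this event, the other count has mean at most $3K/4$. By Markov's inequality, $f_0$ is thus a minimizer with probability at least $\omega/8$.

Taking $K=\lfloor\min\{n^{1-\gamma},c't^{-1/(p-1)}\}\rfloor$ gives the claim. The case $K<2$ is again covered by $\mathsf M$.

*Convex surrogates.* Now $d_k$ is nondecreasing, so we may take $k=1$. Every response then has size at most $2T$, whatever the value of $KR$. We may therefore use any $2\le K\le n$. Inequality (10) remains valid, because $R\le T$ and $p>r$ give
$$\omega(1+KR/T)^{r-1}\le3^{-r}2^{r-1}K^{r-p}\le1/3 .$$
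The choice $K=\lfloor\min\{n,c't^{-1/(p-1)}\}\rfloor$ yields $c\min\{1,\mathsf H\}$. This completes the proof of Theorem 1. □

### A.4 Proof of Theorem 3

On a continuous class, a minimizer may stop partway along a step. We therefore replace the cycle by a compact invariant set. Let $\mathcal K\subset\mathbb R^K$ consist of the vectors that can be reordered so that
$$T(1+k/K)\le u_k\le9T\qquad(1\le k\le K).\tag{11}$$

**Lemma 4 (Invariant set).** *Let $u$ satisfy (11). Lower each of $u_2,\dots,u_K$ by an amount in $[0,T/K]$. Raise $u_1$ by an amount in $[T,7T]$ if $u_1\le2T$, and leave it unchanged otherwise. The resulting vector lies in $\mathcal K$.*

*Proof.* The new entries satisfy $T(1+k/K)\le u'_{k+1}\le9T$ for $1\le k<K$, and $2T\le u_1'\le9T$. Move $u'_1$ to the last position. □

*Proof of Theorem 3.* Take $j=j_0$ from (9), $K=\lfloor(n/j)^{1-\gamma}\rfloor$ and $\pi=Kj/n$, with $R,T$ as in (5). The condition $n^{-1/3}\le\lambda\le c_0$ forces $n\ge c_0^{-3}$. For small $c_0$ we therefore have $j\ge\sqrt n$ and $2\le K\le j$. By (6), $KR\le T\le CKR$.

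For $u\in\mathcal K$, form the vector with $j$ copies of each $u_k$ and $n-Kj$ zeros. By lower semicontinuity, some $u\in\mathcal K$ minimizes the score of this vector. By symmetry, we may order it as in (11).

Put $D=2T$ if $u_1\le2T$, and $D=0$ otherwise. With $\omega=c'K^{1-p}$, let $P$ give

- mass $\omega j/n$ to $(y,x)=(-u_1,De_1)$;
- mass $j/n$ to $(u_k,Re_1)$ for each $k\ge2$;
- the remaining mass to $(0,0)$.

For small $c'$, we have $E\|x\|^p\le\pi R^p+\omega(\pi/K)(2T)^p\le1$ and $E|y|^q\le\pi(9T)^q\le1$.

On these covariates a network acts only through $\theta=f(e_1)$, which ranges over $[-1,1]$. The risk is convex in $\theta$. For small $c'$, its derivative on $[0,1]$ is at most
$$-\frac\pi2rT^{r-1}R+\frac{\omega\pi}K\,r(4T)^{r-1}\,2T\le-c\pi^\mu .$$
Every $\theta\le1/2$ therefore has excess risk at least $c\pi^\mu/2\gtrsim\mathsf B$.

Suppose that each of the $K$ nonzero atoms is drawn exactly $j$ times, where coinciding atoms carry separate labels. By Lemma 4, every $\theta\in[1/2,1]$ produces a configuration in $\mathcal K$, whose score is at least the score at $\theta=0$. Hence some minimizer has $\theta\le1/2$.

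By Lemma 3, these counts have probability at least $\frac12\omega^j(e\sqrt j)^{-K}$. Since $K\le j$ and $K\le n/j$,
$$K\log j=K\log K+K\log(j/K)\le j\log(n/j)+j.\tag{12}$$
The probability thus has a lower bound of the form (8), and it exceeds $t$ when $c_2$ is small. □

### A.5 Proof of Theorem 4

Here the excess risk of $\theta$ is $(\theta-\theta^*)^2Ex^2$.

*Lower bound.* Take $j=j_0$ and
$$K=\Big\lceil(n/j)^{\frac{p-2}{2p-2}}\Big\rceil,\qquad\pi=\frac{Kj}n,\qquad T=\frac{\pi^{-1/p}}{18},\qquad\epsilon=\frac T2\sqrt{\frac jn}.$$
For small $c_0$ we have $2\le K\le j$ and $\pi\le1/2$. Moreover,
$$\sqrt{j/n}\le\pi^{1-1/p},\qquad\epsilon\le1/36,\qquad\epsilon^2\asymp(\lambda/\Lambda)^{1-1/(p-1)}.$$

For $(u,b)\in\mathcal K\times[0,\epsilon]$, form the vector with $j$ copies of each $u_k$ and $n-Kj$ copies of $b$. Choose $(u,b)$ minimizing its score, with $u$ ordered as in (11).

Put $D_0=2T/\epsilon=4\sqrt{n/j}$ and $w=D_0^{-p}/16\le j/n$. Let $D=D_0$ if $u_1\le2T$, and $D=0$ otherwise. For a number $\xi\ge0$, let $P$ give

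- mass $w$ to $(y,x)=(-u_1,D)$;
- mass $j/n$ to $(u_k,\xi)$ for each $k\ge2$;
- the remaining mass $w_0\ge1/2$ to $(b,1/2)$.

We choose $\xi$ so that $\theta^*=2b+\epsilon$. The normal equation for this value is
$$\frac jn\sum_{k\ge2}\xi(u_k-\theta^*\xi)=\frac{w_0\epsilon}4+wD(u_1+\theta^*D).$$
The right-hand side is positive and at most $\epsilon/4+4w\epsilon D_0^2\le\epsilon/2$. The left-hand side vanishes at $\xi=0$. At $\xi=T/(4K\epsilon)$, it is at least $\pi T^2/(8K\epsilon)=\epsilon/2$. Hence there is a solution with
$$0\le\xi\le\frac T{4K\epsilon}=\frac{\sqrt{j/n}}{2\pi}\le\frac{\pi^{-1/p}}2 .$$
The resulting law is admissible:
$$E|x|^p\le\tfrac1{16}+2\cdot2^{-p}\le1,\qquad E|y|^p\le2^{-p}+\epsilon^p\le1,\qquad Ex^2\ge\tfrac18,\qquad|\theta^*|\le1 .$$

Suppose that each of the first $K$ atoms is drawn exactly $j$ times. If $|\theta-\theta^*|\le\epsilon/2$, then $\theta\in[\epsilon/2,7\epsilon/2]$, and so
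$$0\le\theta\xi\le T/K,\qquad\theta D_0\in[T,7T],\qquad|b-\theta/2|\le\epsilon .$$
By Lemma 4, the score at $\theta$ is at least the score at 0. Since $\theta^*\ge\epsilon$, some minimizer satisfies $|\theta-\theta^*|>\epsilon/2$ and has excess risk at least $\epsilon^2/32$.

Apply Lemma 3 with $\omega=wn/j$, together with (12). The probability of these counts has a lower bound of the form (8), and it exceeds $t$ when $c_2$ is small.

*Upper bound.* Now take
$$j=\lceil2L/\Lambda\rceil,\qquad\tau=(n/j)^{1/(2p-2)},\qquad\epsilon=\tau\sqrt{j/n}=\tau^{2-p},$$
and $\tilde h(u)=\min\{u^2,\tau^2\}$. Again $\epsilon^2$ has the claimed order, and $\sqrt\lambda\lesssim\epsilon$.

For each dyadic $\delta\in[\epsilon,2]$, apply Lemma 1, with $t^2$ in place of $t$, to
$$\varphi_z(v)=\delta^{-1}\big[\tilde h(y-\theta^*x-\delta v)-\tilde h(y-\theta^*x)\big]1\{X\le\rho\}.$$
Its Lipschitz constant is at most $2\min\{3Y,\tau\}1\{X\le\rho\}$, and $\tau\rho\lesssim\lambda^{-2/p}=\lambda^{\mu-1}$. There are $O(\log n)$ values of $\delta$. For small $c_0$, all these bounds and Lemma 2 hold together with probability at least $1-t$.

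Let $\hat\theta$ be a minimizer with $\Delta:=|\hat\theta-\theta^*|>\epsilon$, and split its excess risk as in the proof of Proposition 1. The calculation in (4) bounds the approximation term by $C\Delta\tau^{2-p}=C\Delta\epsilon$. Choosing $\delta\in[\Delta,2\Delta)$, the covariates with $X\le\rho$ contribute $C\Delta\sqrt\lambda$.

For the remaining covariates, the loss difference is at most $\min\{\tau^2,2\tau\Delta X\}$. By Lemma 2, they contribute at most
$$\frac jn\tau^2+C\tau\Delta\,t^{-1/(pj)}\lambda^{1-1/p}\le\epsilon^2+C\tau\Delta\lambda^{5/8}\le\epsilon^2+C\Delta\epsilon .$$
Thus $\Delta^2/8\le\epsilon^2+C\Delta\epsilon$, which gives $\Delta\lesssim\epsilon$.

*The other estimator.* Since $p\ge4$, both $xy$ and $x^2$ have variance at most 1. Median-of-means estimates of their expectations are both accurate to $C\sqrt\lambda$ with probability at least $1-t$ (Devroye et al., 2016). For small $c_0$, their ratio, clipped to $[-1,1]$, is within $C\sqrt\lambda$ of $\theta^*$. □

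## B Classical Results

Let $s_1,\dots,s_n$ be independent uniform signs. We use the symmetrization inequality
$$\mathbb E\sup_g|(P_n-P)g|\le\frac2n\,\mathbb E\sup_g\Big|\sum_is_ig(z_i)\Big|.$$
We also use the contraction inequality: for bounded $V\subset\mathbb R^n$ and 1-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$,
$$\mathbb E\sup_{v\in V}\Big|\sum_is_i\psi_i(v_i)\Big|\le2\,\mathbb E\sup_{v\in V}\Big|\sum_is_iv_i\Big|.$$
See Ledoux & Talagrand (1991), Lemma 6.3 and Theorem 4.12.

**Theorem 5 (Golowich et al., 2020, Theorem 1).** *For the networks of Section 2 and any vectors $v_1,\dots,v_n$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_is_if(v_i)\Big|\le\Big(\sqrt{2(\ell+1)\log2}+1\Big)\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$
The absolute value is allowed because the full norm ball is closed under $f\mapsto-f$.

**Theorem 6 (Talagrand's inequality; Bousquet, 2002).** *Let $\mathcal G$ be a pointwise measurable class with $|g|\le B$ and $Pg^2\le v$ for all $g\in\mathcal G$, and let $S=\sup_g|(P_n-P)g|$. There is a universal $C$ such that, for every $u>0$,*
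$$\mathbb P\Big(S>2\,\mathbb ES+C\sqrt{vu/n}+CBu/n\Big)\le e^{-u}.$$

**Theorem 7 (Bretagnolle–Huber; Tsybakov, 2009, Theorem 2.2).** *Every test between $P^{\otimes n}$ and $Q^{\otimes n}$ errs under one of the two laws with probability at least $\frac14\exp(-n\,\mathrm{KL}(P,Q))$.*
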